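# On the Stability of Projected Dynamical Systems under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected dynamical system (PDS) behaves well on every compact convex constraint set if its vector field is a gradient or is monotone. We prove a converse. Let $F$ be real analytic on an open convex subset of $R^n$, with a zero set of vanishing $(n-2)$-dimensional measure. Then the PDS has no trapping region free of equilibria, whatever the compact convex constraint set and the constant metric, if and only if $F$ is Frobenius integrable or quasimonotone. Otherwise, such a region occurs already on a three-dimensional polytope. If $F$ has no zeros, the same alternative is necessary and sufficient for a stable equilibrium to exist on every compact convex semialgebraic set, in every constant metric. For the Euclidean metric alone, we find a further convergent class: fields that are strongly monotone along a family of parallel hyperplanes and have sufficiently small asymmetry. We also show that a $C^3$ potential, with any linear term added, keeps its convergence on all constraint sets under small asymmetric perturbations if and only if its Hessian has at most one nonpositive eigenvalue at every point.

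**Key Words.** Projected dynamical systems, variational inequalities, stability theory, generalized monotonicity, integrability.

## 1. Introduction

In an equilibrium model formulated as a variational inequality, the mapping $F$ describes costs or excess supplies, while the feasible set $K$ describes capacities, demands, and regulations. The same mapping is often used with many feasible sets. Dupuis and Nagurney (Ref. 1) attached to each such problem a projected dynamical system (PDS), whose stationary points are the solutions. Zhang and Nagurney (Ref. 2) proposed to regard only the stable solutions as realistic. They showed by example that a constraint can destroy stability, and they proved that this cannot happen if $F$ is monotone. The argument extends to pseudomonotone mappings (Ref. 3). Gradient mappings form a second class that behaves well on every feasible set, since the potential decreases along trajectories (cf. Ref. 4).

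This paper asks whether there is any other class. The question has two forms, because a PDS depends on a metric and a variational inequality does not. One can require good behavior in every constant metric, which amounts to allowing every linear choice of variables. One can also fix the Euclidean metric.

We answer the first form for analytic mappings whose zero set has vanishing $(n-2)$-dimensional measure. This covers mappings without zeros, such as positive cost functions, and mappings with isolated zeros when $n\ge3$. Such a mapping admits no trapping region free of solutions exactly when it is quasimonotone or integrable. Integrable means that, away from its zeros, it is locally a positive multiple of a gradient. For every other mapping of this kind, some feasible set and some metric produce a unique solution, which is unstable, together with a periodic orbit. If arbitrary constants may be added to $F$ and $n\ge3$, no hypothesis on the zeros is needed, and the two classes reduce to the gradient and the monotone mappings.

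The closest converse results known to us are linear or static. Stability of an unconstrained linear system under all positive-definite adjustment matrices was studied by Arrow and McManus (Ref. 5) and by Ostrowski and Schneider (Ref. 6). Differential tests for generalized monotonicity are given in Refs. 7 and 8, and John (Ref. 9) relates it to the solvability of Minty's inequality on all compact convex sets. The dynamical problem needs two more ingredients. One is a construction in which the curvature of the constraint creates an oscillation. The other is Haefliger's theorem on analytic foliations (Ref. 10), which takes the place of a global potential.

For the second form of the question, we settle the behavior near gradient mappings. A $C^3$ potential, with any linear term added, retains convergence on all feasible sets under $C^1$-small perturbations exactly when the second smallest eigenvalue of its Hessian is everywhere positive. In the Euclidean norm, the convergence criteria of Smith (Ref. 11) and of Li and Muldowney (Ref. 12) require the *sum* of the two smallest eigenvalues of the symmetrized Jacobian to be positive. They concern unconstrained systems; see Ref. 13 for a recent extension to Lipschitz fields. Our condition places no restriction on the smallest eigenvalue, but requires small asymmetry. Results on near-potential games (Ref. 14) give convergence to approximate equilibria, whereas the limit points here are exact solutions.

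The paper is organized as follows. Section 2 contains definitions and two examples. In Section 3, we construct oscillations from a condition at a single point. In Section 4, we prove the characterization for arbitrary metrics. Section 5 treats the Euclidean metric, and Section 6 records what remains open.

## 2. Background and Preliminaries

Throughout, $U\subset R^n$ is open and convex, $n\ge2$, and $F:U\to R^n$ is at least $C^1$. A *feasible set* is a nonempty compact convex set $K\subset U$. The problem $VI(F,K)$ asks for $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad \forall x\in K. \tag{1}$$

A *metric* is a constant symmetric positive-definite matrix $G$. With $N_K(x)$ the outward normal cone, $PDS(F,K,G)$ is the system

$$G\dot x\in-F(x)-N_K(x). \tag{2}$$

It generates a continuous semiflow $\Phi_t$ on $K$ with Lipschitz trajectories, and its stationary points are the solutions of (1); see Refs. 1 and 15. We omit $G$ when $G=I$. In that case, for almost every $t$, $\dot x$ is the projection of $-F(x)$ onto the tangent cone, as in Ref. 2. Put

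$$r(x)=\operatorname{dist}(-F(x),N_K(x)).$$

This function is lower semicontinuous and vanishes exactly at the solutions. For $G=I$,

$$\|\dot x\|=r(x),\qquad \langle F(x),\dot x\rangle=-r(x)^2\quad\text{a.e.}, \tag{3}$$

$$\langle F(x),y-x\rangle\ge-r(x)\|y-x\|,\qquad\forall x,y\in K. \tag{4}$$

**Remark 2.1.** Let $x=x_0+B\xi$, with $B$ injective, and suppose that $\kappa B^TGB=I$ for some $\kappa>0$. By (2), $PDS(F,x_0+B\tilde K,G)$ becomes the Euclidean $PDS(\tilde F,\tilde K)$, where $\tilde F(\xi)=\kappa B^TF(x_0+B\xi)$. In particular, a linear change of variables reduces any metric to $I$.

**Definition 2.1.** A solution is *stable* if it is Lyapunov stable for $\Phi_t$ on $K$. The PDS is *convergent* if every $\omega$-limit point of every trajectory is a solution.

**Definition 2.2.** A *trap* is a nonempty compact set $N\subset K$ that contains no solution and, for some $T>0$, is mapped by $\Phi_T$ into its interior relative to $K$.

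Trajectories starting in a trap stay a positive distance away from the solutions. Every asymptotically stable limit cycle lies in a trap, and a convergent PDS has no trap.

**Definition 2.3.** $F$ is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. It is *pseudomonotone* if the same conclusion follows from $\langle F(x),y-x\rangle\ge0$.

**Definition 2.4.** Where $F(x)\ne0$, the *tangential Jacobian* is the bilinear form

$$J_x(u,v)=\langle u,DF(x)v\rangle,\qquad u,v\perp F(x). \tag{5}$$

$F$ is *integrable* if $J_x$ is symmetric at all such points. Equivalently, $\alpha\wedge d\alpha=0$, where $\alpha=\sum F_i\,dx_i$.

**Definition 2.5.** The zero set $Z$ of $F$ is *thin* if its $(n-2)$-dimensional Hausdorff measure is zero.

If $Z$ is thin, almost every translate of a given Lipschitz image of $[0,1]^2$ misses $Z$. Indeed, the translations that make this image meet a ball of radius $\rho\le1$ form a set of volume $O(\rho^{n-2})$. The properties in Definitions 2.3–2.5 are preserved by the invertible changes of variables in Remark 2.1.

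**Lemma 2.1.** Let $K_j\to K$ in the Hausdorff distance, all these feasible sets lying in a compact convex $Q\subset U$. Let $F_j\to F$ uniformly on $Q$, and let $\Phi^j_t$ be the semiflow of $PDS(F_j,K_j)$.

(i) If $x_j\in K_j$ and $x_j\to x$, then $\Phi^j_tx_j\to\Phi_tx$ uniformly on bounded time intervals.

(ii) If $PDS(F,K)$ has a trap, so does $PDS(F_j,K_j)$ for large $j$.

**Proof.** The normal vectors in (2) are uniformly bounded, and each trajectory is within $o(1)$ of the feasible set of the other. Hence, with $L$ a Lipschitz constant of $F$ on $Q$,

$$\tfrac12(d/dt)\|\Phi^j_tx_j-\Phi_tx\|^2\le L\|\Phi^j_tx_j-\Phi_tx\|^2+o(1).$$

Gronwall's inequality gives (i).

For (ii), let $C=\Phi_T(N)$, and choose $\rho>0$ so that all points of $K$ within $\rho$ of $C$ belong to $N$. The set $N_j=\{x\in K_j:\operatorname{dist}(x,C)\le\rho\}$ is nonempty for large $j$, and limits of points of $N_j$ lie in $N$. By (i), for large $j$, the set $N_j$ contains no stationary point and $\Phi^j_T(N_j)$ lies within $\rho/2$ of $C$. □

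The following examples show that integrability does not exclude traps if either thinness or analyticity is dropped.

**Example 2.1.** Consider the planar field of FitzHugh type (Ref. 16)

$$X(y)=(y_1^3-y_1+y_2,\ -y_1+y_2/2). \tag{6}$$

Its only zero is the origin, where $-DX$ has trace $1/2$ and determinant $1/2$. So the origin is a source of $\dot y=-X(y)$. Also,

$$\langle X(y),y\rangle\ge\|y\|^2/2-9/16>0,\qquad\|y\|\ge2. \tag{7}$$

Removing a suitable small open ellipse from the disk $\|y\|\le2$ leaves a compact annulus $\mathcal A$, without zeros, on whose boundary $-X$ points strictly inward. The polynomial mapping $F(x)=(X(x_1,x_2),0)$ on $R^3$ is integrable and vanishes on a line. It has the trap $\mathcal A\times\{0\}$ in $[-3,3]^2\times\{0\}$.

**Example 2.2.** We use the Reeb foliation (Ref. 17). On the sphere $|z_1|^2+|z_2|^2=1$ in $\mathbb C^2$, let $\rho=|z_1|^2$ and $\theta_k=\arg z_k$. Take a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[1/3,\infty)$. The form

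$$\alpha=d\rho+\chi(\rho)\,d\theta_2+\chi(1-\rho)\,d\theta_1$$

has no zeros and satisfies $\alpha\wedge d\alpha=0$. Stereographic projection from a point with $\rho=1$ turns it into a $C^\infty$ integrable field $F$ on $R^3$. The projection is conformal, so $\rho$ decreases strictly along $-F$ where $0<\rho<1$. Thus $\{\rho\le1/4\}$ is a trap in any sufficiently large cube centered at the origin.

## 3. Local Obstructions under Arbitrary Metrics

We now show that the failure of both symmetry and semidefiniteness at one point is enough to produce oscillations. A curved boundary adds a convex potential to the motion along it. We choose this potential so that the motion approximates that of Example 2.1.

**Theorem 3.1.** Suppose that $F(x_0)\ne0$ and that $J_{x_0}$ is neither symmetric nor positive semidefinite. Then there is a metric $G$ such that every neighborhood of $x_0$ contains:

(i) a three-dimensional semialgebraic feasible set on which the solution is unique and unstable, and the PDS has a periodic orbit and a trap;

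(ii) a three-dimensional polytope on which the PDS has a trap.

**Proof.** The vectors $u\perp F(x_0)$ with $J_{x_0}(u,u)<0$ form a nonempty open subset of $F(x_0)^\perp$. Choose one, $u_1$, outside the kernel of the skew part of $J_{x_0}$. Choose $u_2$ so that the skew part is nonzero on $(u_1,u_2)$. Subtracting a multiple of $u_1$ from $u_2$, we make the symmetric part vanish on this pair. Scaling $u_1$ up and $u_2$ down, we obtain

$$\big(J_{x_0}(u_i,u_k)\big)_{i,k}=M=\begin{pmatrix}-a&1\\-1&d\end{pmatrix},\qquad a\ge1,\quad d\le1/2.$$

Let $u_3=F(x_0)/\|F(x_0)\|^2$, and let $G$ make $u_1,u_2,u_3$ orthonormal. The function

$$\phi(y)=y_1^4/4+(a-1)y_1^2/2+(1/2-d)y_2^2/2$$

is convex and nonnegative, and

$$My+\nabla\phi(y)=X(y). \tag{8}$$

Fix $H>\max_{\|y\|\le3}\phi$. For small $\epsilon>0$, introduce coordinates and a feasible set by

$$x=x_0+\epsilon(y_1u_1+y_2u_2+hu_3),\qquad \tilde K=\{(y,h):\|y\|\le3,\ \epsilon\phi(y)\le h\le\epsilon H\}.$$

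By Remark 2.1, with $\kappa=\epsilon^{-2}$, we have to study the Euclidean PDS on $\tilde K$ with field $\tilde F=(P,\epsilon^{-1}q)$, where

$$P_i=\epsilon^{-1}\langle u_i,F(x)\rangle\quad(i=1,2),\qquad q=\langle u_3,F(x)\rangle.$$

As functions of $(y,h/\epsilon)$, we have $P\to My$ and $q\to1$ in $C^1$ on bounded sets as $\epsilon\to0$.

Consider the lower surface $\Sigma=\{h=\epsilon\phi(y),\ \|y\|<3\}$, with outward normal $(\epsilon\nabla\phi,-1)$. For small $\epsilon$, the vector $-\tilde F$ points strictly outward on $\Sigma$. Its projection is therefore its tangential component, and the motion on $\Sigma$ is

$$\dot y=-X_\epsilon(y),\qquad X_\epsilon=(I+\epsilon^2\nabla\phi\nabla\phi^T)^{-1}(P+q\nabla\phi). \tag{9}$$

By (8), $X_\epsilon\to X$ in $C^1$ on $\|y\|\le3$. For small $\epsilon$, the field $X_\epsilon$ thus has exactly one zero in this disk. That zero lies outside $\mathcal A$ and is a source of (9). Moreover, $-X_\epsilon$ points into $\mathcal A$ on $\partial\mathcal A$. The Poincaré–Bendixson theorem gives a periodic orbit.

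Since $q>0$, any solution of the variational inequality satisfies $h=\epsilon\phi(y)$. Variations along the lower surface give $\langle P+q\nabla\phi,w\rangle\ge0$ for every direction $w$ pointing into the disk. If $\|y\|=3$, the choice $w=-y$ contradicts (7) for small $\epsilon$. Hence $\|y\|<3$ and $X_\epsilon(y)=0$. The solution is therefore unique and unstable.

Let $N=\{(y,h)\in\tilde K:y\in\mathcal A\}$. A trajectory from $N$ has $\dot h\le-1/(2\epsilon)$ until it meets $\Sigma$. It does so within time $2H\epsilon^2$, during which $y$ changes by $O(\epsilon^2)$. Afterwards it follows (9), and it stays in $\|y\|<3$ by (7). Thus the $y$-component of $\Phi_1$ on $N$ is uniformly close to the time-one map of $-X$, which sends $\mathcal A$ into its interior. So $N$ is a trap for small $\epsilon$, and (i) is proved.

For (ii), fix $\epsilon$, approximate $\tilde K$ by inscribed polytopes, and apply Lemma 2.1. □

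## 4. Global Characterization under Analyticity

We first examine the two classes that Theorem 3.1 leaves. By Remark 2.1, we may take $G=I$ in the proofs of Theorems 4.1 and 4.2. For mappings without zeros, the next lemma is known (Ref. 8).

**Lemma 4.1.** Suppose that $Z$ is thin and $J_x$ is positive semidefinite for all $x\notin Z$. Then $F$ is quasimonotone. If $Z$ is empty, $F$ is pseudomonotone.

**Proof.** Let the segment $[x,x+w]$ miss $Z$, and set $\psi(t)=\langle F(x+tw),w\rangle$. The vector $w-\psi F/\|F\|^2$ is orthogonal to $F$, so

$$\psi'=\langle w,DF\,w\rangle\ge-C|\psi|$$

on $[0,1]$, for some constant $C$. Hence $\psi(0)\ge0$ implies $\psi(1)\ge0$. For an arbitrary segment with $\psi(0)>0$, apply this to small translates that miss $Z$ and pass to the limit. □

The normalization in the next proof is a familiar device for quasimonotone problems (cf. Ref. 18). The distance estimate is that of Ref. 2.

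**Theorem 4.1.** Let $F$ be quasimonotone with a thin zero set. Then every $PDS(F,K,G)$ has a stable solution and has no trap.

**Proof.** We find $x^*\in K$ such that

$$\langle F(y),y-x^*\rangle\ge0,\qquad\forall y\in K. \tag{10}$$

We may assume that $K$ has interior points, since (10) passes to the limit from closed neighborhoods of $K$. Let $\Lambda(x)$ be the set of limits of $F(x_j)/\|F(x_j)\|$ as $x_j\to x$ with $x_j\notin Z$. It is nonempty, and $\Lambda$ has a closed graph. Kakutani's theorem gives $x^*\in K$ and a convex combination $\zeta$, with positive weights, of vectors $\zeta_1,\dots,\zeta_m\in\Lambda(x^*)$, such that $\langle\zeta,y-x^*\rangle\ge0$ on $K$.

For $y$ in a dense subset of $K$, none of the numbers $\langle\zeta_i,y-x^*\rangle$ vanishes, so one of them is positive. Along the corresponding sequence, eventually $\langle F(x_j),y-x_j\rangle>0$, and hence $\langle F(y),y-x_j\rangle\ge0$. Continuity gives (10).

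By (2) and (10), the distance to $x^*$ is nonincreasing along trajectories. So $x^*$ is a stable solution. Suppose that $N$ is a trap, and let $x\in N$ be nearest to $x^*$. Then $\Phi_Tx$ is also nearest, and it is interior to $N$ relative to $K$. Moving it slightly toward $x^*$ gives a contradiction. □

An integrable mapping is given only with local potentials, so we work with an order. Write $x\succ y$ if there is a polygonal path in $U$ from $x$ to $y$, with at least one edge, each of whose edges $[p,q]$ satisfies

$$\langle F(z),q-p\rangle<0,\qquad\forall z\in[p,q]. \tag{11}$$

This relation is transitive, and it is open in $U\times U$. We use Haefliger's theorem: *a nonsingular real-analytic foliation of codimension one has no null-homotopic closed transversal* (Refs. 10 and 17). The manifold need not be compact.

**Lemma 4.2.** Let $F$ be analytic and integrable, with a thin zero set.

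(i) No point satisfies $x\succ x$.

(ii) If $x(\cdot)$ is a trajectory of $PDS(F,K)$, $s<t$, and $x(t)$ is not a solution, then $x(s)\succ x(t)$.

**Proof.** By the Frobenius theorem, the hyperplanes $F(x)^\perp$ define an analytic foliation of $U\setminus Z$. Rounding the corners of a closed polygon satisfying (11) gives a closed transversal. It bounds a cone in the convex set $U$. After a small translation, the curve is still transversal and the cone misses $Z$. This contradicts Haefliger's theorem and proves (i).

In (ii), no point of the arc is a solution. By lower semicontinuity, $r\ge\delta>0$ on the arc. For $z$ on the chord from $x(\tau)$ to $x(\tau+h)$, (3) gives

$$\langle F(z),x(\tau+h)-x(\tau)\rangle\le-\delta^2h+O(h^2).$$

So a sufficiently fine inscribed polygon satisfies (11). □

**Theorem 4.2.** Let $F$ be analytic and integrable, with a thin zero set. Then every $PDS(F,K,G)$ is convergent. If moreover $F$ has no zeros and $K$ is semialgebraic, every trajectory converges to a single solution, and at least one solution is stable.

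**Proof.** Let $x(\cdot)$ be a trajectory that never reaches a solution, and let $p$ be one of its $\omega$-limit points. Then

$$p\succ x(t)\quad\text{holds for no }t. \tag{12}$$

Otherwise, openness would give $x(t')\succ x(t)$ for some $t'>t$, contrary to Lemma 4.2. If $p$ were not a solution, we would have $p\succ\Phi_sp$ for small $s>0$. Since $\Phi_sp$ is also an $\omega$-limit point, openness would contradict (12). So the PDS is convergent.

Assume the additional hypotheses, and let $p$ be any solution. Near $p$, we have $F=\lambda\nabla u$, with $u$ and $\lambda>0$ analytic. Normalize $u(p)=0$. Take a chart about $p$ with convex image and with $u$ as one coordinate. Inscribing polygons in the straight segments of this chart shows that, for $y,z$ near $p$,

$$u(y)>u(z)\ \Longrightarrow\ y\succ z. \tag{13}$$

We apply the Łojasiewicz inequality for subanalytic functions that are continuous on a closed domain (Ref. 19, Theorem 3.1) to the restriction of $u$ to $K$ near $p$. It gives $C>0$ and $\theta\in(0,1)$ such that $|u(x)|^\theta\le Cr(x)$ for $x\in K$ near $p$. Since $\dot u=-r^2/\lambda$,

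$$\|\dot x\|\le-C'(d/dt)\,u^{1-\theta} \tag{14}$$

while the trajectory is near $p$ and $u>0$.

Fix a small ball about $p$, and consider a trajectory on which $u\ge0$ as long as it remains in this ball. If $u$ reaches zero there, the trajectory is stationary from then on. Hence, by (14), if it starts close enough to $p$, it never leaves the ball and has finite length. This is the usual Łojasiewicz argument (cf. Ref. 20).

If $p$ is an $\omega$-limit point of $x(\cdot)$, the condition $u\ge0$ follows from (12) and (13). So $x(t)\to p$.

Finally, the open sets $\{x:x\succ y\}$, $y\in K$, cannot cover $K$, for a finite subcover would give a cycle. Choose $p\in K$ outside all of them. By Lemma 4.2(ii), $p$ is a solution. By (13), $u\ge0$ on $K$ near $p$. The preceding argument shows that $p$ is stable. □

We can now state the main result.

**Theorem 4.3.** Let $F$ be analytic with a thin zero set. The following are equivalent:

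(a) $PDS(F,K,G)$ has no trap, for every feasible set $K$ and every metric $G$;

(b) the same holds for every polytope $K\subset U$ of dimension at most three and every $G$;

(c) $F$ is integrable or quasimonotone.

If $F$ has no zeros, "quasimonotone" may be replaced by "pseudomonotone," and these statements are also equivalent to:

(d) $PDS(F,K,G)$ has a stable solution, for every semialgebraic feasible set $K$ and every $G$.

**Proof.** By Theorems 4.1 and 4.2, (c) implies (a), and it implies (d) when $Z$ is empty. Clearly (a) implies (b).

Assume (b) or (d), and suppose that $F$ is not integrable. The analytic form $\alpha\wedge d\alpha$ is then nonzero on a dense subset of $U$. There, $J_x$ is not symmetric, so Theorem 3.1 forces it to be positive semidefinite. By continuity, it is positive semidefinite on all of $U\setminus Z$. Lemma 4.1 completes the proof. □

**Remark 4.1.** The same proof applies to a $C^1$ mapping with a thin zero set for which $\alpha\wedge d\alpha\ne0$ on a dense set. For such a mapping, each of (a) and (b) is equivalent to quasimonotonicity alone.

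Constant terms, such as tolls or taxes, often vary together with the constraints. The characterization then takes a simpler form.

**Corollary 4.1.** Let $n\ge3$ and let $F$ be analytic. Then $PDS(F+b,K,G)$ has no trap, for all $b\in R^n$, all feasible $K$, and all $G$, if and only if $F$ is a gradient or is monotone.

**Proof.** For a gradient, (3) and the invariance principle give convergence. For a monotone mapping, every solution satisfies (10), and the end of the proof of Theorem 4.1 applies.

Suppose that $F$ is neither. Then $DF$ is nonsymmetric on a dense set and fails to be positive semidefinite on a nonempty open set. Take $x_0$ in both. As in Theorem 3.1, there is a plane on which $\langle u,DF(x_0)v\rangle$ is neither symmetric nor positive semidefinite. Choose $b$ so that $F(x_0)+b$ is nonzero and orthogonal to this plane, and apply Theorem 3.1. □

## 5. Convergence under Small Asymmetry

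From now on, $G=I$. The next lemma requires monotonicity only between points at the same level of a real function. Its proof uses no Lyapunov function. It rests on the fact that a closed path must return through the levels it has crossed.

**Lemma 5.1.** Let $c=10^{-7}$ and $\mu>0$, and suppose that $\|DF-DF^T\|\le c\mu$ on $K$. Let $V$ be relatively open in $K$, and let $g:V\to R$ be continuous. Assume that

$$\langle y-z,DF(x)(y-z)\rangle\ge\mu\|y-z\|^2 \tag{15}$$

whenever $y,z\in V$, $g(y)=g(z)$, and $x\in[y,z]$. Then every $\omega$-limit set of a trajectory that is contained in $V$ consists of solutions.

Here it is the $\omega$-limit set that is required to lie in $V$; the trajectory then lies in $V$ from some time on.

**Proof.** Rescaling time, we take $\mu=1$. Define the antisymmetric function

$$W(y,z)=\int_0^1\langle F(z+s(y-z)),y-z\rangle\,ds.$$

For a gradient, this is the drop in potential from $y$ to $z$. By (4) and (15),

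$$W(y,z)\ge\|y-z\|^2/4-r(z)^2,\qquad\text{if }g(y)=g(z). \tag{16}$$

Let $\gamma$ be a Lipschitz path in $K$ from $y$ to $z$, of length $\ell$. The cone over $\gamma$ with vertex $y$ has area at most $\ell^2/4$. Stokes' theorem gives

$$\Big|W(y,z)+\int_\gamma\langle F,dx\rangle\Big|\le c\ell^2/4. \tag{17}$$

In particular, for $k\le4$,

$$W(y_0,y_k)\ge\sum_{i=1}^kW(y_{i-1},y_i)-c\sum_{i=1}^k\|y_i-y_{i-1}\|^2. \tag{18}$$

Write $y\to_Cz$ if $\|y-z\|^2\le C\,W(y,z)$. By (18), a chain $y_0\to_C\cdots\to_Cy_k$ with $k\le4$ and $C\le10^6$ satisfies

$$W(y_0,y_k)\ge\tfrac12\sum_{i=1}^kW(y_{i-1},y_i),\qquad y_0\to_{2kC}y_k. \tag{19}$$

Let $x(\cdot)$ be the trajectory. Discarding an initial arc, we assume that it lies in $V$. Put

$$e_k=\int_k^{k+1}r(x(t))^2\,dt.$$

If $e_k\to0$, all $\omega$-limit points are stationary. Suppose that this fails. Then the $e_k$ are positive and bounded. We derive a contradiction in three steps.

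*Step 1.* We construct a periodic sequence of points $p_i$, of even period, and paths $\gamma_i$ in $V$ from $p_i$ to $p_{i+1}$, such that $W(p_i,p_{i+1})>0$ and

$$p_i\to_{100}y\quad(y\in\gamma_i),\qquad \max\{r(p_i)^2,r(p_{i+1})^2\}\le10\,W(p_i,p_{i+1}). \tag{20}$$

Call $k$ *tame* if $e_k\le4\min\{e_{k-1},e_{k+1}\}$. If $e_k>4e_{k+1}$ and $k+1$ is not tame, then $e_{k+1}>4e_{k+2}$. So a run of consecutive nontame indices splits into a first part, where $e_k>4e_{k-1}$, and a second part, where $e_k>4e_{k+1}$. Over any such run,

$$\sum\sqrt{e_k}\le4\max\sqrt{e_k}. \tag{21}$$

An infinite run would make $e_k$ unbounded or convergent to zero. Hence there are infinitely many tame indices.

Let $k_0$ be tame, and let $k_{i+1}$ be the first tame index not less than $k_i+2$. Choose $s_i\in[k_i,k_i+1]$ such that $p_i=x(s_i)$ satisfies $r(p_i)^2\le e_{k_i}$. Let $\gamma_i$ be the arc over $[s_i,s_{i+1}]$, and let $E_i$ be its energy $\int r^2dt$. This arc contains the unit intervals numbered $k_i+1$ and $k_{i+1}-1$, so

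$$\max\{r(p_i)^2,r(p_{i+1})^2\}\le4E_i. \tag{22}$$

An initial part of $\gamma_i$, of energy $E$, consists of a run of whole nontame intervals and at most three other pieces of duration at most one. By (21), its length is at most $7\sqrt E$. By (3) and (17), the value of $W$ between its ends is at least $2E/3$. Thus (20) holds with the better constants $74$ and $6$.

Every unit interval is covered by at most two of the arcs, so $E_i$ does not tend to zero. The numbers $E_i$ are bounded, since $2E_i/3\le W(p_i,p_{i+1})$. Choose a sequence of indices of one parity along which $p_i$ converges and $E_{i-1}$ tends to a positive limit. The limit of $p_i$ belongs to $V$.

Take two late indices $i<i'$ of this sequence. Append the segment from $p_{i'}$ to $p_i$ to the path $\gamma_{i'-1}$, and repeat $\gamma_i,\dots,\gamma_{i'-1}$ periodically. The segment lies in $V$ and is arbitrarily short. Also, $E_{i'-1}$ is bounded away from zero and arbitrarily close to $E_{i-1}$. By (22) and the uniform continuity of $W$, the modified path satisfies (20).

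*Step 2.* Put $a_m=p_{2m}$, $b_m=p_{2m+1}$, and $w_m=W(a_m,b_m)$. Let $z_m$ be one of $a_m,b_m$ at which $g$ is larger, and put $\lambda_m=g(z_m)$. Then $r(z_m)^2\le10w_m$. We claim that

$$b_i\to_{10^6}a_j\quad\text{if }i<j\text{ and }\max\{g(b_i),g(a_j)\}\le\lambda_m\text{ for all }i<m<j. \tag{23}$$

We use induction on $j-i$. For $j-i\le2$, the claim follows from (19) and (20). These also show that $p_s\to_{400}y$ for every $y\in\gamma_s\cup\gamma_{s+1}$.

Now let $k=i+1<l=j-1$ and $h=\max\{\lambda_k,\lambda_l\}$. List the indices $m\in[k,l]$ with $\lambda_m\le h$. The list begins with $k$ and ends with $l$. For consecutive members $m<m'$, the induction hypothesis gives

$$b_m\to_{10^6}a_{m'}. \tag{24}$$

*Case 1: $\lambda_k=h$.* We show, moving forward through the list, that $b_i\to_{10^5}b_m$. This holds for $m=k$. If it holds for $m$, apply (19) and (24) to the chain $b_i,b_m,a_{m'},b_{m'}$. We get

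$$W(b_i,b_{m'})\ge w_{m'}/2\ge r(z_{m'})^2/20.$$

Since $g(b_i)\le\lambda_{m'}\le g(z_k)$, some point $y$ on the path from $b_i$ to $z_k$ has $g(y)=g(z_{m'})$. It satisfies $b_i\to_{400}y$. Let $\sigma$ be the sum of the squared side lengths of the path $b_i,y,z_{m'},b_{m'}$. Using (16) on its middle side, (18) gives

$$W(b_i,b_{m'})\ge\sigma/500-r(z_{m'})^2.$$

Therefore

$$\|b_i-b_{m'}\|^2\le3\sigma\le31500\,W(b_i,b_{m'}),$$

as required. At the end of the list, the chain $b_i,b_l,a_j$ gives (23).

*Case 2: $\lambda_l=h$.* We show, moving backward through the list, that $a_m\to_{10^5}z_l$. This holds for $m=l$. If it holds for $m'$, the chain $a_m,b_m,a_{m'},z_l$ gives

$$W(a_m,z_l)\ge w_m/2.$$

Since $g(a_j)\le\lambda_m\le g(z_l)$, some point $y$ on the path from $z_l$ to $a_j$ has $g(y)=g(z_m)$. It satisfies $z_l\to_{400}y$. The chain $z_m,b_m,a_{m'},z_l,y$ and inequality (16) give

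$$\|y-z_l\|^2/800\le W(z_m,y)\le r(z_m)^2-\|y-z_m\|^2/4.$$

Hence $\|y-z_l\|^2+\|y-z_m\|^2\le8000w_m$. Since $\|a_m-z_m\|^2\le100w_m$,

$$\|a_m-z_l\|^2\le24300\,w_m\le48600\,W(a_m,z_l),$$

as required. At the beginning of the list, the chain $b_i,a_k,z_l,a_j$ gives (23).

*Step 3.* Choose $i$ with $\lambda_i$ minimal, and let $j$ be one period later. Then $a_j=a_i$, and (23) gives $W(b_i,a_i)\ge0$. This contradicts $W(a_i,b_i)>0$. □

**Theorem 5.1.** Suppose that, for some vector $e\ne0$, some $\mu>0$, and all $x\in U$,

$$\langle w,DF(x)w\rangle\ge\mu\|w\|^2\quad(w\perp e),\qquad\|DF(x)-DF(x)^T\|\le10^{-7}\mu. \tag{25}$$

Then $PDS(F,K)$ is convergent for every feasible set $K$.

**Proof.** Apply Lemma 5.1 with $V=K$ and $g(x)=\langle e,x\rangle$. □

**Remark 5.1.** The permitted asymmetry depends neither on the dimension nor on the behavior of the symmetric part of $DF$ in the direction $e$. We have not optimized the constant, but it cannot exceed $2$. Indeed, for $\beta>0$ and $1<a<\beta^2$, the field

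$$(y_1^3-ay_1+\beta y_2,\ -\beta y_1+y_2)$$

has $\mu=1$ and asymmetry $2\beta$, and its only zero is a source. On a large disk it has a trap, as in Example 2.1.

**Remark 5.2.** For $a>1$ and small $\delta\ne0$, the mapping

$$F(x)=(-ax_1,\ x_2+\delta x_3,\ x_3-\delta x_2)$$

satisfies (25). It is neither integrable nor quasimonotone, and its flow expands some areas. Thus the quantifier over metrics in Theorem 4.3 cannot be removed.

We finally allow the exceptional direction to vary with the point.

**Definition 5.1.** A mapping $F_0$ is *robustly convergent* if every compact convex $Q\subset U$ admits an $\epsilon>0$ such that $PDS(F,K)$ is convergent whenever $K\subset Q$ is feasible and

$$\max_Q\big(\|F-F_0\|+\|DF-DF_0\|\big)<\epsilon.$$

**Theorem 5.2.** Let $f\in C^3(U)$. The following are equivalent:

(a) $\nabla f+b$ is robustly convergent for every $b\in R^n$;

(b) at every point of $U$, the Hessian $D^2f$ has at least $n-1$ positive eigenvalues.

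**Proof.** Suppose that (b) fails, so that $D^2f(x_0)$ is negative semidefinite on a plane $P$. Take $b=-\nabla f(x_0)$. By an arbitrarily $C^2$-small change on a compact convex neighborhood of $x_0$, make $f+\langle b,\cdot\rangle$ quadratic near $x_0$, with gradient zero at $x_0$ and with Hessian $-A$ on $P$, where $A$ is positive definite. Add a small rotation in $P$ to its gradient. Near $x_0$, the field induced on $x_0+P$ is then $-Ay+\eta Ry$, with $R$ a quarter turn and $\eta\ne0$.

Let $K$ be a small ellipse $\langle Ay,y\rangle\le\rho^2$ in this plane. A boundary solution would require $Ry$ to be parallel to $Ay$. This is impossible, since $\langle Ry,y\rangle=0<\langle Ay,y\rangle$. The only solution is the center, which is a source. So (a) fails.

Now assume (b), and absorb $b$ into $f$. If (a) fails, there are a compact convex $Q$, mappings $F_j\to\nabla f$ in $C^1$ on $Q$, and feasible sets $K_j\subset Q$, such that some trajectory of $PDS(F_j,K_j)$ has an $\omega$-limit set $\Omega_j$ containing a nonsolution. Passing to a subsequence, let $K_j\to K$ and $\Omega_j\to\Omega$ in the Hausdorff distance. The set $\Omega$ is compact and connected. By Lemma 2.1, it is forward invariant under the semiflow $\Phi_t$ of $PDS(\nabla f,K)$. Let $S$ be the solution set of this limiting problem.

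*Step 1: $\Omega\subset S$.* Let $e_p$ be a unit eigenvector for the smallest eigenvalue of $D^2f(p)$. By (b) and compactness, there are $\mu,\beta,\rho>0$ such that, for all $p$ near $K$,

$$\langle w,D^2f(x)w\rangle\ge2\mu\|w\|^2,\qquad\text{if }\|x-p\|\le\rho,\ \ |\langle w,e_p\rangle|\le\beta\|w\|. \tag{26}$$

For $y,z\in S$, inequality (1) gives

$$\langle\nabla f(y)-\nabla f(z),y-z\rangle\le0,\qquad|f(y)-f(z)|\le C\|y-z\|^2. \tag{27}$$

Hence distinct solutions within $\rho$ of $p$ satisfy

$$|\langle y-z,e_p\rangle|>\beta\|y-z\|. \tag{28}$$

Divide the range of $\langle\cdot,e_p\rangle$ on this ball into $m$ equal intervals. By (27) and (28), the values of $f$ at the solutions in the ball are covered by $m$ intervals of length $O(m^{-2})$. So $f(S)$ has measure zero.

We now use a standard argument (cf. Ref. 21). If $p\in\Omega\setminus S$, choose $a\notin f(S)$ with $f(\Phi_1p)<a<f(p)$. For $1\le t\le2$, the map $\Phi_t$ sends $K\cap\{f\le a\}$ into $\{f<a\}$. By compactness and Lemma 2.1, for large $j$, the map $\Phi^j_t$ sends $K_j\cap\{f\le a\}$ into itself for these $t$, and hence for all $t\ge1$. The chosen trajectory enters this set, because $\Omega_j$ has points near $\Phi_1p$. Thus $f\le a$ on $\Omega_j$, contradicting $f(p)>a$.

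So $\Omega\subset S$. Since $\Omega$ is connected, $f$ takes a constant value $f^*$ on it.

*Step 2: a retraction.* Suppose that $\Omega$ is not a point. Take a closed ball about $p\in\Omega$, of radius $\rho'\le\rho$, that does not contain $\Omega$. By (28), the coordinate $s=\langle\cdot-p,e_p\rangle$ is bi-Lipschitz on the part of $\Omega$ in this ball. Every component of that part meets the boundary sphere, since $\Omega$ is compact and connected, and there $|s|>\beta\rho'$. So at most two components meet $|s|<\beta\rho'$. It follows that, near $p$, the set $\Omega$ is a Lipschitz graph over an interval. Hence $\Omega$ is an arc or a simple closed curve.

For a closed curve, put $\Gamma=\Omega$. For an arc, obtain $\Gamma$ by prolonging the graph at each endpoint $p$ with a short segment parallel to $e_p$.

No point of $\Omega$ is an isolated solution, so (27) shows that $D^2f$ is not positive definite there. By (b), its smallest eigenvalue is simple, and $e_q$ can locally be chosen $C^1$ in $q$. Parametrize $\Gamma$ near $p$ as $q(s)$. The Lipschitz function

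$$s\mapsto\langle y-q(s),e_{q(s)}\rangle$$

has derivative $-1+O(|s|+\|y-p\|)$ almost everywhere. For $y$ near $p$, it therefore has exactly one zero near $0$, depending continuously on $y$. By this local uniqueness and compactness, we obtain an open neighborhood $V$ of $\Omega$ in $R^n$ and a continuous map $\pi:V\to\Gamma$ with

$$\pi(y)=y\quad(y\in\Omega),\qquad y-\pi(y)\perp e_{\pi(y)},\qquad\|y-\pi(y)\|<\rho. \tag{29}$$

*Step 3: $\Omega$ is not a closed curve.* Suppose that it is. By (1), (26), and (29),

$$f(y)\ge f^*+\mu\|y-\pi(y)\|^2,\qquad y\in K\cap V.$$

Take a compact neighborhood $Q'\subset U$ of $K$, and a compact neighborhood $V_0\subset V\cap Q'$ of $\Omega$. For some $\eta>0$, we have $f\ge f^*+3\eta$ on $K\cap\partial V_0$.

Let $\chi$ be a smooth convex function that vanishes on $K$ and is positive elsewhere. One is obtained by summing, with rapidly decreasing weights, such functions for countably many half-spaces whose intersection is $K$. Form $\tilde f$ by adding to $f$ a large multiple of $\chi$ and a small linear function. By Sard's theorem, we can arrange that all critical points of $\tilde f$ are nondegenerate, and also that

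$$\max_\Omega\tilde f<f^*+\eta,\qquad\min_{\partial V_0}\tilde f>f^*+2\eta,\qquad\min_{\partial Q'}\tilde f>\max\{\max_K\tilde f,\ f^*+2\eta\}.$$

Put $Y_a=\{x\in Q':\tilde f(x)\le a\}$. Choose regular values $a\in(f^*+\eta,f^*+2\eta)$ and $a'>a$ with $K\subset Y_{a'}\subset\operatorname{int}Q'$. The set $Y_a\cap V_0$ is open and closed in $Y_a$, and $\pi$ retracts it onto $\Omega$. So $\Omega$ represents a nonzero class in $H_1(Y_a)$.

By (b) and the convexity of $\chi$, every critical point of $\tilde f$ has index at most one. Up to homotopy, $Y_{a'}$ is therefore obtained from $Y_a$ by attaching cells of dimension at most one (Ref. 22, Section 3). Hence $H_1(Y_a)\to H_1(Y_{a'})$ is injective. But $\Omega$ is contractible in the convex set $K\subset Y_{a'}$. This is a contradiction.

*Step 4.* If $\Omega$ is an arc, let $g$ be $\pi$ followed by a homeomorphism of $\Gamma$ onto an interval. If $\Omega=\{p\}$, let $V$ be the open ball of radius $\rho$ about $p$, and let $g=\langle\cdot,e_p\rangle$. In both cases, (26) shows that $F_j$ satisfies (15) on $V\cap K_j$ for large $j$; in the first case we also use (29). The asymmetry of $DF_j$ on $K_j$ tends to zero, and $\Omega_j\subset V$ for large $j$. By Lemma 5.1, $\Omega_j$ consists of solutions, contrary to its choice. □

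## 6. Summary and Conclusions

For analytic mappings with a thin zero set, there are exactly two ways to avoid traps under all constraints and all constant metrics: integrability and quasimonotonicity. For analytic mappings without zeros, this also determines when the selection of stable solutions proposed in Ref. 2 leaves at least one solution on every semialgebraic feasible set, in every constant metric. Examples 2.1 and 2.2 show that neither thinness nor analyticity can simply be omitted.

With the metric fixed, one nonmonotone direction of any strength can be tolerated, provided the asymmetry is small. For potentials with arbitrary linear terms, a second nonpositive direction destroys this robustness.

We have not obtained a complete classification for a fixed metric when the asymmetry is large, even for affine mappings. The best constant in Theorem 5.1, which lies between $10^{-7}$ and $2$, is also undetermined.
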